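# A Short Proof That Fat-Shattering Characterizes Learning with Noise

Claude

*Autonomous unpublished manuscript*

We consider the theorem of Bartlett, Long, and Williamson that a class of real-valued functions can be learned from noisy examples exactly when its fat-shattering function is finite, and from polynomially many examples exactly when that function is polynomially bounded. We give a short, self-contained proof. For necessity, we place all shifts of the noise density under one integrable function. For sufficiency, we build a cover by a direct induction and apply it to least squares. The proof does not use the original assumptions on the support, tails, or symmetry of the noise, and it removes the logarithm of the dimension from the original lower bound.

## 1. INTRODUCTION

A basic aim of learning theory is to decide, from the combinatorial structure of a function class, whether its members can be approximated from random examples. For $\{0,1\}$-valued functions, Blumer, Ehrenfeucht, Haussler, and Warmuth [6] showed that the Vapnik–Chervonenkis dimension decides the matter. Kearns and Schapire [14] defined a scale-sensitive analogue, the fat-shattering function, and Alon, Ben-David, Cesa-Bianchi, and Haussler [2] showed that it governs uniform convergence. Bartlett, Long, and Williamson [5, Theorem 3] proved that it characterizes learnability when real function values are observed with additive noise. The noise is essential, since one exact value can encode the whole target.

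This paper gives a simpler proof of their theorem, in both directions. Beyond elementary probability, the only result we quote is Hoeffding's inequality for a fair coin.

The larger saving is in the lower bound. The proof in [5], the only one we know for this general class of noise distributions, makes two reductions. It converts a noisy learner into a learner for a quantized class, using two total variation estimates. It then converts that learner into one for binary functions, applies a known lower bound, and tunes the quantization width by a case analysis. We need none of these steps. A single hypothesis is accurate for only an exponentially small fraction of the functions that shatter a set, and each noisy label can improve the learner's chances by at most a constant factor. This factor is the integral of an envelope of the shifted noise densities. Such integrals go back to Shtarkov [19], and their role in bounding the probability of a correct guess is known as maximal leakage [13]. Esposito [7] uses them for minimax lower bounds. What we observe is that bounded variation, the smoothness condition of [5], bounds this integral at once.

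The upper bound in [5] rests on a uniform convergence theorem from [11] and on the covering bound of [2], and needs a further truncation argument for unbounded noise. The covering bound contains the combinatorial difficulty, so we prove one. We keep from [2] the count of shattered configurations and its superadditivity, an idea found in Pajor's proof of Sauer's lemma [17]. The argument in [2] goes on to pair off the members of a separated set, apply the pigeonhole principle, solve a recurrence for an extremal function, and pass from packings to covers. We replace this with a one-paragraph induction that constructs the cover.

Our induction uses halving of the count, as Alon, Hanneke, Holzman, and Moran [3] do for partial binary classes. Aiyer, Mansour, Moran, Shao, and Waknine [1] obtain real-valued covers by a reduction to that result; we work with the real-valued class directly. Related inductive bounds in terms of online dimensions appear in [18] and [10, Theorem 3]. The statistical part of our upper bound is standard. It analyzes least squares through covers, as in [8], using symmetrization and Massart's maximal inequality [15]. Among other related work, Gentile and Helmbold [9] give information-theoretic lower bounds for learning with noise, and [4, 16] prove much sharper entropy bounds than we need, by longer arguments.

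Section 2 states the model and the theorem. Sections 3 and 4 prove necessity and sufficiency, and Section 5 compares the resulting bounds with those of [5].

## 2. DEFINITIONS AND MAIN RESULT

The model is that of [5]. Throughout, $F$ is a nonempty class of functions from a set $X$ to $[0,1]$. We write $\log$ for the binary logarithm and $\ln$ for the natural one. As in [5], the sets and functions that arise are taken to be measurable. We call $F$ **permissible** if its class of squared losses satisfies the measurability condition of [11, Section 9.2]. This condition serves only to make the suprema in Section 4 measurable.

### Classes of Noise Distributions

The **total variation** $V(\phi)$ of a function $\phi:\mathbb R\to\mathbb R$ is the supremum of $\sum_k|\phi(t_k)-\phi(t_{k-1})|$ over finite increasing sequences $(t_k)$.

**DEFINITION 1.** A nonempty class $\mathscr D$ of distributions on $\mathbb R$ is **admissible** if there is a function $v:\mathbb R^+\to\mathbb R^+$ such that each member has mean zero, a finite variance $\sigma^2$, and a density $\phi$ with $V(\phi)\le v(\sigma)$.

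The *bounded* and *almost-bounded* classes of [5] are admissible classes with further properties. The first kind has supports of length bounded in terms of $\sigma$, and the second has even densities and exponentially decaying tails.

### The Learning Problem

Given a distribution $P$ on $X$, a target $f\in F$, and a noise distribution $D$, an **example** is a pair $(x,f(x)+\eta)$, where $x\sim P$ and $\eta\sim D$ are independent. A **learning algorithm** maps a sequence of independent examples, and possibly an independent random seed, to a hypothesis $h:X\to[0,1]$. The error of $h$ is
$$\mathbf{er}_{P,f}(h)=\int_X|h-f|\,dP .$$

**DEFINITION 2.** An algorithm **$(\varepsilon,\delta,\sigma)$-learns $F$ from $m$ examples with noise $\mathscr D$** if, for every $P$, every $f\in F$, and every $D\in\mathscr D$ of variance $\sigma^2$, its output on $m$ examples satisfies $\Pr(\mathbf{er}_{P,f}(h)\ge\varepsilon)<\delta$. The class $F$ is **learnable** with noise $\mathscr D$ if one algorithm does this for all $0<\varepsilon,\delta<1$ and $\sigma>0$, from some number $m_0(\varepsilon,\delta,\sigma)$ of examples. It is **small-sample learnable** if $m_0$ can be bounded by a polynomial in $1/\varepsilon$, $1/\delta$, and $\sigma$.

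Points $u_1,\dots,u_d\in X$ are **$\gamma$-shattered** by $F$, with levels $r_1,\dots,r_d\in[0,1]$, if for every $b\in\{0,1\}^d$ some $f_b\in F$ satisfies
$$f_b(u_j)\ge r_j+\gamma\ \text{ when } b_j=1,\qquad f_b(u_j)\le r_j-\gamma\ \text{ when } b_j=0 .$$
The **fat-shattering function** $\mathrm{fat}_F(\gamma)$ is the supremum of the $d\ge0$ for which such points exist.

**THEOREM 3.** *Let $F$ be permissible and let $\mathscr D$ be admissible.*

(a) *$F$ is learnable with noise $\mathscr D$ if and only if $\mathrm{fat}_F(\gamma)$ is finite for every $\gamma>0$.*

(b) *$F$ is small-sample learnable with noise $\mathscr D$ if and only if some polynomial $p$ satisfies $\mathrm{fat}_F(\gamma)<p(1/\gamma)$ for every $\gamma>0$.*

Theorem 3 of [5] consists of (a) for bounded classes and (b) for almost-bounded classes.

## 3. LOWER BOUND

We first construct the envelope, and then use it to bound the success probability of an arbitrary algorithm.

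**LEMMA 4.** *For every probability density $\phi$ of finite total variation, there is a function $\psi$ such that $\int\psi\le1+V(\phi)$ and*
$$\phi(y-t)\le\psi(y)\qquad\text{for all } y\in\mathbb R,\ t\in[0,1].$$

*Proof.* Let $T(y)$ be the variation of $\phi$ on $(-\infty,y]$, so that $T$ is nondecreasing and $0\le T\le V(\phi)$. The variation on $[y-1,y]$ is $T(y)-T(y-1)$. Hence
$$\psi(y)=\phi(y)+T(y)-T(y-1)$$
is at least $\phi(y-t)$ for $t\in[0,1]$. The bound on $\int\psi$ follows because, for every $R>0$,
$$\int_{-R}^{R}\bigl(T(y)-T(y-1)\bigr)\,dy=\int_{R-1}^{R}T-\int_{-R-1}^{-R}T\le V(\phi).\qquad\blacksquare$$

**THEOREM 5.** *Let $\mathscr D$ be admissible and contain a distribution of variance $\sigma^2$, and let $0<\gamma<1$. If some algorithm $(\gamma/4,1/2,\sigma)$-learns $F$ from $m$ examples with noise $\mathscr D$, then*
$$\mathrm{fat}_F(\gamma)<8m\ln(1+v(\sigma))+6 .$$

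*Proof.* Let $\phi$ be the density of that distribution, and take $\psi$ from Lemma 4. Suppose that $u_1,\dots,u_d$, with $d\ge1$, are $\gamma$-shattered, with levels $r_j$ and functions $f_b$. Let $P$ be uniform on these points. For a hypothesis $h$, put
$$S(h)=\{b\in\{0,1\}^d:\mathbf{er}_{P,f_b}(h)<\gamma/4\}.$$
Let $c_j$ be $1$ if $h(u_j)\ge r_j$ and $0$ otherwise. Whenever $b_j\ne c_j$, we have $|h(u_j)-f_b(u_j)|\ge\gamma$. So every $b\in S(h)$ differs from $c$ in fewer than $d/4$ places. By Hoeffding's inequality [12], $d$ fair coin tosses give fewer than $d/4$ heads with probability at most $e^{-d/8}$. Thus $|S(h)|\le2^de^{-d/8}$ for every $h$.

Now let the target be $f_b$, with $b$ uniformly random. Condition on the sample points $x_1,\dots,x_m$ and on the seed, which are independent of $b$. Let $h_y$ be the algorithm's output when the labels are $y\in\mathbb R^m$. The conditional probability that its error is less than $\gamma/4$ is
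$$
\begin{aligned}
\int_{\mathbb R^m}2^{-d}\sum_{b\in S(h_y)}\ \prod_{i=1}^m\phi\bigl(y_i-f_b(x_i)\bigr)\,dy
&\le e^{-d/8}\int_{\mathbb R^m}\prod_{i=1}^m\psi(y_i)\,dy\\
&\le e^{-d/8}(1+v(\sigma))^m .
\end{aligned}
$$
The unconditional probability exceeds $1/2$, so $d<8m\ln(1+v(\sigma))+8\ln2$. Since $8\ln 2<6$, the theorem follows. $\blacksquare$

*Proof (of necessity in Theorem 3).* Fix the variance $\sigma^2$ of some member of $\mathscr D$. If $F$ is learnable, then
$$\mathrm{fat}_F(\gamma)<8\,m_0(\gamma/4,1/2,\sigma)\ln(1+v(\sigma))+6\qquad(0<\gamma<1),$$
and $\mathrm{fat}_F(\gamma)=0$ for $\gamma\ge1$. So $\mathrm{fat}_F$ is finite. If $m_0$ is polynomially bounded, the right side is at most $p(1/\gamma)$ for a polynomial $p$ with positive coefficients, and this $p$ serves for all $\gamma>0$. $\blacksquare$

## 4. UPPER BOUND

We show that $F$ has a small cover on every sample, and deduce that least squares learns $F$.

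**LEMMA 6.** *Let $q\ge2$ be an integer for which $d=\mathrm{fat}_F(1/(2q))$ is finite, and let $x_1,\dots,x_m\in X$. There is a set $C\subseteq F$ with*
$$\log|C|\le(d+1)\log^2(2mq)$$
*such that, for every $g\in F$, some $g'\in C$ satisfies $\max_i|g(x_i)-g'(x_i)|\le2/q$.*

*Proof.* Let
$$A=\bigl\{(\lfloor qg(x_1)\rfloor,\dots,\lfloor qg(x_m)\rfloor):g\in F\bigr\}\subseteq\{0,\dots,q\}^m .$$
Say that $B\subseteq A$ *straddles* a vector $r\in\{0,\dots,q-1\}^m$ if, however the nonzero coordinates of $r$ are marked high or low, some $a\in B$ has $a_i>r_i$ at the high coordinates and $a_i<r_i$ at the low ones. Let $s(B)$ be the number of vectors that $B$ straddles. Every nonempty $B$ straddles the zero vector.

If $A$ straddles $r$, then the points $x_i$ with $r_i\ne0$ are $1/(2q)$-shattered by $F$, with levels $(r_i+\frac12)/q$. So $r$ has at most $d$ nonzero coordinates, and therefore $s(A)\le(mq)^d$.

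Call the sets $B_{i,j}=\{a\in B:a_i=j\}$ the *slices* of $B$. They satisfy
$$s(B)\ge s(B_{i,j})+s(B_{i,j'})\qquad\text{whenever } j'\ge j+2. \tag{1}$$
Indeed, a vector $r$ straddled by either slice is straddled by $B$, and it has $r_i=0$ because $a_i$ is constant on the slice. If both slices straddle $r$, then $B$ straddles an additional vector, obtained from $r$ by changing $r_i$ to $j+1$. These additional vectors are distinct, which proves (1).

Call a set *narrow* if any two of its members differ by at most $1$ in every coordinate. We claim that

> if $s(B)<2^k$, then $B$ is a union of at most $(2mq)^k$ narrow sets.

For $k=0$, the set $B$ is empty. For $k\ge1$, remove from $B$ all slices with $s(B_{i,j})<2^{k-1}$. By induction, each is a union of at most $(2mq)^{k-1}$ narrow sets. What remains is narrow: if two remaining vectors differed by at least $2$ in coordinate $i$, then (1), applied to the slices of $B$ containing them, would give $s(B)\ge2^k$. We have used at most $m(q+1)(2mq)^{k-1}+1\le(2mq)^k$ sets, as claimed.

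Apply the claim to $A$, with $k=\lfloor d\log(mq)\rfloor+1\le(d+1)\log(2mq)$. For each nonempty narrow set obtained, put into $C$ one function whose vector lies in that set. Functions whose vectors lie in the same narrow set differ by at most $2/q$ at each $x_i$. $\blacksquare$

Given examples $(x_i,y_i)$, $1\le i\le m$, our algorithm returns an $h\in F$ for which $\sum_i(h(x_i)-y_i)^2$ is within $1$ of its infimum over $F$. It does not depend on $\varepsilon$, $\delta$, or $\sigma$.

**THEOREM 7.** *Let $F$ be permissible, and let $q$ and $d$ be as in Lemma 6. For every $P$, every $f\in F$, and every noise distribution with mean zero and variance $\sigma^2$, this algorithm satisfies*
$$\mathbb E\bigl[\mathbf{er}_{P,f}(h)^2\bigr]\le\frac1m+4(1+\sigma)\left(\frac2q+\sqrt{\frac{2(d+1)\log^2(2mq)}{m}}\right).$$

*Proof.* For $g\in F$ and an example $z=(x,y)$ with $y=f(x)+\eta$, put
$$\ell_g(z)=(g(x)-y)^2-(f(x)-y)^2=(g(x)-f(x))^2-2\eta\,(g(x)-f(x)).$$
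Since $\eta$ has mean zero and is independent of $x$, the mean of $\ell_g$ is
$$L(g)=\int_X(g-f)^2\,dP\ge\mathbf{er}_{P,f}(g)^2 .$$
On the sample $z_1,\dots,z_m$, the choice of $h$ gives $\sum_i\ell_h(z_i)\le1$. Hence
$$\mathbf{er}_{P,f}(h)^2\le\frac1m+\frac1m\sup_{g\in F}\sum_i\bigl(L(g)-\ell_g(z_i)\bigr). \tag{2}$$

Let $z_1',\dots,z_m'$ be an independent copy of the sample, and let $\xi_1,\dots,\xi_m$ be independent uniform signs. By Jensen's inequality, and because exchanging $z_i$ with $z_i'$ preserves the joint distribution,
$$
\begin{aligned}
\mathbb E\sup_{g}\sum_i\bigl(L(g)-\ell_g(z_i)\bigr)
&\le\mathbb E\sup_g\sum_i\xi_i\bigl(\ell_g(z_i')-\ell_g(z_i)\bigr)\\
&\le2\,\mathbb E\sup_g\sum_i\xi_i\ell_g(z_i).
\end{aligned}\tag{3}
$$

Fix the sample, and take $C$ from Lemma 6. Put $w_i=2(1+|\eta_i|)$ and $W=(\frac1m\sum_iw_i^2)^{1/2}$. For $g,g'\in F$,
$$|\ell_g(z_i)-\ell_{g'}(z_i)|\le w_i\,|g(x_i)-g'(x_i)|\qquad\text{and}\qquad|\ell_g(z_i)|\le w_i .$$
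By the first inequality, restricting the last supremum in (3) to $C$ lowers it by at most $(2/q)\sum_iw_i\le2mW/q$. By the second, together with Jensen's inequality and $\cosh t\le e^{t^2/2}$, every $\lambda>0$ satisfies
$$\mathbb E_\xi\max_{g\in C}\sum_i\xi_i\ell_g(z_i)\le\frac1\lambda\ln\sum_{g\in C}\prod_i\cosh\bigl(\lambda\ell_g(z_i)\bigr)\le\frac{\ln|C|}{\lambda}+\frac{\lambda mW^2}{2}.$$
The infimum of the right side over $\lambda$ is $W\sqrt{2m\ln|C|}$. Therefore
$$\frac1m\,\mathbb E_\xi\sup_{g\in F}\sum_i\xi_i\ell_g(z_i)\le W\left(\frac2q+\sqrt{\frac{2(d+1)\log^2(2mq)}{m}}\right).$$
Finally, $\mathbb EW\le(\mathbb Ew_1^2)^{1/2}\le2(1+\sigma)$. Averaging over the sample and using (2) and (3) gives the theorem. $\blacksquare$

*Proof (of sufficiency in Theorem 3).* Suppose that $\mathrm{fat}_F$ is finite. Given $\varepsilon$, $\delta$, and $\sigma$, set
$$q=\left\lceil\frac{14(1+\sigma)}{\delta\varepsilon^2}\right\rceil,\qquad d=\mathrm{fat}_F\left(\frac1{2q}\right),\qquad m_0=648(d+1)^2q^5 .$$
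Since $\log t\le3t^{1/4}$ for $t\ge1$, every $m\ge m_0$ satisfies
$$\frac{2(d+1)\log^2(2mq)}{m}\le18(d+1)\sqrt{\frac{2q}{m}}\le\frac1{q^2}.$$
Theorem 7 then gives
$$\mathbb E\bigl[\mathbf{er}_{P,f}(h)^2\bigr]\le\frac{13(1+\sigma)}{q}<\delta\varepsilon^2,$$
and Markov's inequality gives $\Pr(\mathbf{er}_{P,f}(h)\ge\varepsilon)<\delta$. So $F$ is learnable. If $\mathrm{fat}_F(\gamma)<p(1/\gamma)$ for all $\gamma>0$, then $d<p(2q)$, so $m_0$ is bounded by a polynomial in $1/\varepsilon$, $1/\delta$, and $\sigma$. $\blacksquare$

## 5. DISCUSSION

The two directions use separate parts of Definition 1. Necessity uses only the variation of the density, and sufficiency uses only the mean and variance. In particular, the characterization by finiteness holds for unbounded noise, an extension anticipated in [5, Section 6].

With $d=\mathrm{fat}_F(\gamma)$, Theorem 5 shows that more than $(d-6)/(8\ln(1+v(\sigma)))$ examples are needed. For fixed $\gamma$ and $\sigma$ this is linear in $d$, whereas Theorem 11 of [5] gives order $d/\ln d$. The factor $\ln(1+v(\sigma))$ cannot be replaced by one of smaller order as $v(\sigma)\to\infty$. Indeed, Section 6 of [5] exhibits a class with $\mathrm{fat}_F(1/4)=d$ that is learned from one example under uniform noise with $v(\sigma)=2^{d+O(1)}$.

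Our value of $m_0$ was chosen to keep the calculation short. It is polynomial whenever Theorem 3 requires it to be, but for bounded noise the explicit estimate in [5, Theorem 19] is better, notably in its logarithmic dependence on $1/\delta$.
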